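# SGD NOISE MAKES RELU AUTOENCODERS PERFORM INFOMAX AND INDEPENDENT COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When many representations reconstruct the data equally well, what does stochastic gradient descent (SGD) optimize in choosing among them? We answer this question for tied-weight ReLU autoencoders with weight decay, trained on a symmetric, whitened, low-rank signal in high-dimensional Gaussian noise. For any signal rank and any sufficient width, SGD started from small random antipodal pairs reaches the global minimizers and then follows an explicit ordinary differential equation. Up to an error proportional to the noise level, this equation is gradient ascent on $\log\det(I+c\,\mathbb E[hh^\top])$, where $h$ is the hidden layer. This infomax objective is strictly concave in the distribution of the neurons. At low noise, we prove that wide networks approach its maximizer for independent sources and for symmetric clusters. In particular, given enough super-Gaussian sources and strong enough weight decay, plain SGD recovers all independent components from $O(d\log d)$ samples in dimension $d$. The loss contains no sparsity penalty and is equally small at every rotation of the sources. We also prove a high-dimensional form of a recent conjecture that the features learned from $2m$ clusters on a circle depend on the parity of $m$.

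## 1 INTRODUCTION

A reconstruction loss usually determines a subspace and leaves the features inside it undetermined. Analyses of shallow nonlinear autoencoders have accordingly found behavior close to principal component analysis (PCA) (Nguyen, 2021; Refinetti & Goldt, 2022). Methods that identify individual features build a preference into the objective. Examples are information maximization (Linsker, 1988; Bell & Sejnowski, 1995), sparsity penalties (Le et al., 2011) and coding rates (Yu et al., 2020).

Anonymous (2026) recently showed that the optimizer can supply such a preference. For a ReLU autoencoder with four neurons, trained on four Gaussian clusters and initialized near its global minimizers, they proved that SGD slowly rotates the weights toward the cluster means. Their experiments also show that alignment with the means is not the general rule. With six or ten clusters on a circle, wide networks learn the directions *between* the means. Their proof requires minimal width and ends in a scalar equation for one angle, so the underlying principle remained unknown.

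> Which objective does SGD implicitly optimize in a ReLU autoencoder, at general width and for general data? Is this objective strong enough to identify latent variables from a random initialization?

**Main technical contributions.**

(A) In Section 2, we introduce a log-determinant objective on the global minimizers. It has a unique maximizer among distributions of neurons.

(B) In Section 3, we show that this objective is the implicit bias of SGD in high dimension (Theorem 3.1). We then prove that wide networks perform independent component analysis (ICA) from random initialization (Theorem 3.3). We also determine the features learned from symmetric clusters (Theorem 3.4), which gives a high-dimensional form of Conjecture 5.2 of Anonymous (2026).

(C) In Section 4, we outline the proofs. They combine a reduction of SGD with dimension-free constants, a proof that the reduced flow avoids the degenerate minimizers of wide networks, and a criterion for global convergence.

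(D) Section 5 treats minimal width and states the limits of the results.

## 2 GLOBAL MINIMA AND THE INFOMAX OBJECTIVE

### 2.1 Autoencoder and training setup

Let $r\ge2$. Let $s\in\mathbb R^r$ have finite moments of all orders, with $s\overset{d}{=}-s$ and $\mathbb E[ss^\top]=I_r$. The data are
$$x=\sqrt{1-\sigma^2}\,Qs+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_d),\qquad Q^\top Q=I_r,$$
with $\xi$ independent of $s$. The signal coordinates $z:=Q^\top x$ have identity covariance.

For $n\ge r$ and $W=[w_1,\dots,w_{2n}]\in\mathbb R^{d\times 2n}$, put $\phi(t)=\max\{t,0\}$ and
$$f(x;W)=W\phi(W^\top x),\qquad \ell(W;x)=\tfrac12\|x-f(x;W)\|^2+\tfrac\lambda2\|W\|^2,\qquad L=\mathbb E\ell .$$
Norms of matrices are Frobenius norms. We assume $0<\sigma^2<\lambda<1$ and write
$$\rho^2=1-\lambda,\qquad \beta=\lambda-\sigma^2,\qquad \kappa=\rho^2/(2\beta).$$
SGD uses a fresh sample at every step:
$$W_{k+1}=W_k-\eta\nabla\ell(W_k;x_k),\qquad W_0=d^{-1}[X,-X].$$
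Here $X\in\mathbb R^{d\times n}$ is standard Gaussian. The two halves of $W$ are not tied during training.

### 2.2 The minimizers and their information content

Let $\mathrm{St}=\{V=[v_1,\dots,v_n]\in\mathbb R^{r\times n}:VV^\top=I_r\}$ and $W(V)=\rho Q[V,-V]$. Let $\mathrm{St}^\circ$ be the open subset on which the columns are nonzero and pairwise nonparallel. The next fact is the elementary direction of Proposition B.6 of Anonymous (2026), at general width.

**Fact 2.1.** *Every $W(V)$ with $V\in\mathrm{St}$ is a global minimizer of $L$.*

(Proof). Put $Z=\frac12WW^\top$ and $e(x)=\frac12\sum_jw_j|w_j\cdot x|$. Then $f=Zx+e(x)$. Odd and even functions of $x$ are orthogonal, so
$$L=\tfrac12\mathbb E\|x-Zx\|^2+\lambda\operatorname{Tr}Z+\tfrac12\mathbb E\|e(x)\|^2. \tag{1}$$
The sum of the first two terms is convex in $Z\succeq0$ and is minimized at $Z=\rho^2QQ^\top$. The point $W(V)$ has this $Z$ and has $e=0$. □

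These minimizers do not depend on the law of $s$. To distinguish among them, let $\mathcal P$ be the weakly compact set of even measures $\mu$ on $\mathbb S^{r-1}$ with $\int uu^\top d\mu=I_r$. Each has total mass $r$. A point $V\in\mathrm{St}$ defines the measure $\mu_V\in\mathcal P$ with mass $\|v_i\|^2/2$ at each of $\pm v_i/\|v_i\|$.

Regard $\psi_v=|v\cdot z|$ as a square-integrable random variable, and define
$$\Gamma_\mu=\int\psi_u\otimes\psi_u\,d\mu(u),\qquad \mathcal I_\sigma(\mu)=\log\det(I+\kappa\Gamma_\mu).$$
These definitions also make sense at $\sigma=0$, where $z=s$.

Let $M(v,w)=\mathbb E|v\cdot z||w\cdot z|$, and let $M(V)$ be the matrix with entries $M(v_i,v_j)$. Then $\mathcal I_\sigma(\mu_V)=\log\det(I+\kappa M(V))$. Let $h=\phi(W(V)^\top x)$ be the hidden layer. Taking sums and differences of paired units gives
$$\log\det\big(I+\beta^{-1}\mathbb E[hh^\top]\big)=\mathcal I_\sigma(\mu_V)+r\log(1+\kappa).$$
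Thus $\mathcal I_\sigma$ is, up to constants, the Gaussian infomax objective for the uncentered second moment of $h$.

**Proposition 2.2 (A unique infomax code).** *Suppose $\sigma>0$, or $\sigma=0$ and $s$ has a positive density. Then $\mathcal I_\sigma$ is strictly concave on $\mathcal P$ and has a unique maximizer.*

(Proof). The map $\Gamma\mapsto\log\det(I+\kappa\Gamma)$ is strictly concave, and $\mu\mapsto\Gamma_\mu$ is linear and continuous. It remains to show that the latter map is injective. Applying $\Gamma_\mu$ to the constant $1$ gives
$$z\mapsto\int|u\cdot z|\,(\mathbb E\psi_u)\,d\mu(u).$$
This is the cosine transform of the even measure $(\mathbb E\psi_u)\,d\mu(u)$. An even measure is determined by its cosine transform (Schneider, 2014, Section 3.5), and $\mathbb E\psi_u>0$. □

## 3 MAIN RESULTS: IMPLICIT INFOMAX AND FEATURE IDENTIFICATION

**The limiting flow.** Define the kernels
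$$\Theta(v,w)=\mathbb E[\operatorname{sgn}(v\cdot z)\operatorname{sgn}(w\cdot z)],\qquad N(v,w)=(v\cdot w)\Theta(v,w),\qquad J=M+\sigma^2N.$$
We use the same letters for their matrices at $V$. Let $H=I+\kappa J$, and let $\Pi$ solve $H\Pi+\Pi H=2M$. Let $F(V)$ have columns
$$F_i=2\sum_j\Pi_{ij}\nabla_1J(v_i,v_j).$$
Here $\nabla_1$ differentiates the first argument, and we set $\nabla_1\Theta=0$ at parallel arguments. The limiting flow is
$$\dot V=-\mathsf P_VF(V),\qquad \mathsf P_VF=F-\Lambda V,\qquad \Lambda=\tfrac12(FV^\top+VF^\top). \tag{2}$$
The operator $\mathsf P_V$ projects onto the tangent space of $\mathrm{St}$. The initial condition and the clock are
$$G=Q^\top X,\qquad V_0=(GG^\top)^{-1/2}G,$$
$$\gamma=\tfrac14\kappa\sigma^2(1+\lambda)^2\eta d,\qquad k(t)=\Big\lfloor\frac{\log d}{\eta\rho^2}+\frac{4t}{\eta\gamma}\Big\rfloor .$$

**Theorem 3.1 (Implicit infomax).** *Fix the law of $s$ and the parameters $n,\lambda,\sigma$. Almost surely, (2) has a unique solution $V(t)\in\mathrm{St}^\circ$ for all $t\ge0$ with $V(0)=V_0$.*

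**(Dynamics).** *For every $0<t_0<T$, as $d\to\infty$ and $\eta d\to0$ at any rates,*
$$\sup_{t\in[t_0,T]}\|W_{k(t)}-W(V(t))\|\xrightarrow{\ \mathbb P\ }0 .$$

**(Objective).** *If $\sigma^2\le\lambda/2$, then*
$$\dot V=\kappa^{-2}\operatorname{grad}_V\mathcal I_\sigma(\mu_V)+\mathcal E(V),\qquad\|\mathcal E(V)\|\le c\,\sigma,$$
*where $c$ depends only on $r$ and $\lambda$. If $n=r$, then for every admissible $\sigma$, (2) is exactly a positive multiple of gradient ascent on $\log\det(I+\kappa'M)$, with $\kappa'=\kappa/(1+\kappa\sigma^2)$.*

The point $V_0$ is uniform on $\mathrm{St}$. Every preference for particular features therefore develops while the loss is within $o(1)$ of its minimum. We next identify where this motion leads.

For a finite symmetric set $\mathcal O\subset\mathbb S^{r-1}$, let $\mu_{\mathcal O}$ be the uniform measure on $\mathcal O$ with mass $r$. Describe a network by the measure
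$$\nu_W=\frac1{2\rho^2}\sum_j\|w_j\|^2\,\delta_{w_j/\|w_j\|}.$$

**Definition 3.2.** SGD *selects* $\mathcal O$ if for every $\varepsilon>0$ there is $T>0$ with the following property. For every $T'\ge T$, all sufficiently small $\sigma$ and all sufficiently large $n$, there are $d_0,c_0>0$ such that
$$\mathbb P\Big(\sup_{t\in[T,T']}d_{\rm BL}\big(\nu_{W_{k(t)}},\,Q_\#\mu_{\mathcal O}\big)\le\varepsilon\Big)\ge1-\varepsilon$$
whenever $d\ge d_0$ and $\eta\le c_0/d$. Here $d_{\rm BL}$ is the bounded-Lipschitz distance and $Q_\#$ is the push-forward by $Q$.

In words, nearly all of the squared weight lies near $Q\mathcal O$, and each of these directions receives an equal share. With $\eta=c_0/d$ and the other parameters fixed, this takes $O(d\log d)$ samples.

Call a unit-variance random variable $s_1$ a *super-Gaussian source* if it satisfies three conditions:

- It equals $\zeta_1g_1$, where $g_1\sim\mathcal N(0,1)$ and $\zeta_1>0$ is nonconstant and independent of $g_1$.
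- Its density is continuous and bounded by $c^{-1}e^{-c|t|}$ for some $c>0$.
- It satisfies a Poincaré inequality $\operatorname{Var}\varphi(s_1)\le c_P\,\mathbb E\varphi'(s_1)^2$.

Examples are the Laplace law, the logistic law, and mixtures of two centered nondegenerate Gaussians with different variances.

**Theorem 3.3 (SGD performs ICA).** *For every super-Gaussian source law there are $r_0<\infty$ and $\lambda_0<1$ such that the following holds. If $s$ has $r\ge r_0$ independent coordinates with this law and $\lambda\in[\lambda_0,1)$, then SGD selects the source directions $\{\pm e_1,\dots,\pm e_r\}$.*

All sources are active in every sample, and the covariance of $x$ carries no information about their individual directions.

**Theorem 3.4 (Gaussian clusters).** *Let $\lambda\in(0,1)$.*

*(a) If $s$ is uniform on $\{\pm\sqrt r\,e_i\}$, then SGD selects the cluster-mean directions, for every $r\ge2$.*

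*(b) Let $m\ge2$, and let $s$ be uniform on the $2m$ points $\sqrt2\,(\cos\frac{\pi j}m,\sin\frac{\pi j}m)$. Then SGD selects the $2m$ directions perpendicular to a cluster mean.*

The directions in (b) have angles $\pi(j+m/2)/m$. They are the mean directions when $m$ is even and the angular bisectors when $m$ is odd. This is the parity law conjectured by Anonymous (2026). In both cases, *SGD places each ReLU boundary through a cluster*.

## 4 PROOF OUTLINE: FROM SGD TO THE INFOMAX CODE

In the first two lemmas, limits are taken as $d\to\infty$ and $\eta d\to0$.

PHASE 1: ESCAPE FROM THE ORIGIN. The signal part of the weights grows exponentially, while the remaining part decays. The pairs stay nearly antipodal, so the network behaves like a linear autoencoder.

**Lemma 4.1 (Entrance).** *Condition on a full-rank $G$. For every $\varepsilon>0$ there is a deterministic $k_*=\log d/(\eta\rho^2)+O(1/\eta)$ such that*
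$$\liminf\mathbb P\big(\|W_{k_*}-W(V_0)\|\le\varepsilon\big)\ge1-\varepsilon.$$

PHASE 2: DRIFT CAUSED BY THE NOISE COORDINATES. Each of the $d-r$ noise coordinates slightly breaks the pairing. The Gram matrix of these perturbations concentrates around $\gamma\Pi$. Up to terms that exert no tangential force, it adds a multiple of $\operatorname{Tr}(\Pi J)$ to the loss. The signal weights descend this extra term.

**Lemma 4.2 (Reduction).** *Let $V(t)\in\mathrm{St}^\circ$ solve (2) on $[0,T]$. For every $\varepsilon'>0$ there is $\varepsilon>0$ such that, uniformly over starting points within $\varepsilon$ of $W(V(0))$,*
$$\limsup\mathbb P\Big(\max_{k\le4T/(\eta\gamma)}\|W_k-W(V(k\eta\gamma/4))\|>\varepsilon'\Big)\le\varepsilon'.$$

**The potential seen by one neuron.** Define
$$R_\mu=\Gamma_\mu(I+\kappa\Gamma_\mu)^{-1},\qquad U^\sigma_\mu(v)=\langle\psi_v,R_\mu\psi_v\rangle .$$
Since $\operatorname{Tr}\Gamma_\mu=r$ throughout $\mathcal P$,
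$$\frac{d}{dt}\Big|_{t=0}\mathcal I_\sigma\big(\mu+t(\mu'-\mu)\big)=-\kappa^2\int U^\sigma_\mu\,d(\mu'-\mu). \tag{3}$$
Likewise, $\operatorname{grad}_V\mathcal I_\sigma(\mu_V)=-\kappa^2\mathsf P_V[\nabla U^\sigma_{\mu_V}(v_i)]_{i\le n}$.

**Lemma 4.3 (Structure of the flow).** *Solutions of (2) starting in $\mathrm{St}^\circ$ stay there for all $t\ge0$. If $\sigma^2\le\lambda/2$, then*
$$\|F_i-\nabla U^\sigma_{\mu_V}(v_i)\|\le c\,\sigma\|v_i\|,$$
*with $c$ depending only on $r$ and $\lambda$.*

The first assertion is what permits arbitrary width. Normal attraction to the minimizers can fail when two pairs become parallel. The only non-Lipschitz interaction between pairs turns out to be repulsive, so this never happens in finite time.

(Proof of Theorem 3.1). Almost surely $V_0\in\mathrm{St}^\circ$. Condition on $G$, whose law does not depend on $d$. Combine Lemmas 4.1–4.3 by the Markov property. The $O(1/\eta)$ term in $k_*$ changes the slow time by only $O(\gamma)$. Bounded convergence removes the conditioning.

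The bound on $\mathcal E$ follows from Lemma 4.3 and $\sum_i\|v_i\|^2=r$. If $n=r$, then $N\equiv I$ on $\mathrm{St}$, so $N$ exerts no tangential force. Moreover $\Pi=(1+\kappa\sigma^2)^{-1}M(I+\kappa'M)^{-1}$. Since $\operatorname{Tr}M=r$, this gives the last assertion. □

**Global convergence.** Let $\mathcal G\subset\mathrm O(r)$ be a finite group that contains $-I$, acts irreducibly, and preserves the law of $s$. Let $\mathcal P_{\mathcal G}$ be the set of invariant measures in $\mathcal P$. Let $\mathcal O=\mathcal Gu_*$ be the orbit of a unit vector. Consider three properties.

**(H1)** There is $c$ such that, for all small $\sigma>0$, all $\mu\in\mathcal P_{\mathcal G}$, all $v\ne0$ and all $v'$,
$$U^\sigma_\mu(v')\ge U^\sigma_\mu(v)+\langle\nabla U^\sigma_\mu(v),v'-v\rangle-c\|v'-v\|^2-c\sigma(\|v\|^2+\|v'\|^2).$$

**(H2)** For every $\mu\in\mathcal P_{\mathcal G}\setminus\{\mu_{\mathcal O}\}$, the minimizers of $U^0_\mu$ on the sphere are exactly $\mathcal O$.

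**(H3)** There is $\theta_0\in(0,\pi/2)$ with the following property. For every such $\mu$ and every unit $u$ at an angle in $(0,\theta_0]$ from $u_*$, the one-sided derivative of $U^0_\mu$ along the great circle from $u$ toward $u_*$ is negative.

**Proposition 4.4 (Selection criterion).** *Under (H1)–(H3), $\mu_{\mathcal O}$ maximizes $\mathcal I_0$ on $\mathcal P$, and SGD selects $\mathcal O$.*

Neurons that start near $\mathcal O$ stay there. Unless the population approaches $\mu_{\mathcal O}$, their norms grow exponentially, which the constraint $VV^\top=I$ forbids.

Appendix D verifies the three properties for Theorems 3.3 and 3.4. For independent sources, the main step shows that variations of $U^0_\mu(u)$ away from the axes are controlled from below by those of $\mathbb E|u\cdot s|$. In this way the log-determinant supplies the $\ell_1$ penalty that sparse autoencoders add explicitly.

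**Remark 4.5 (Comparison with Anonymous (2026)).** We borrow their splitting into $S,K,B,C$ blocks, their use of the nearest-point projection, and their observation that antipodal kernel terms are cubic. They also identified the Lyapunov equation and the role of pair breaking. Their reduction fixes $d$ and needs a compact normally attracting manifold. We prove a different reduction and do not use their theorems.

## 5 DISCUSSION

**ICA at minimal width.** With only $2r$ neurons, the implicit objective identifies the sources without the restrictions $r\ge r_0$ and $\lambda\ge\lambda_0$.

**Proposition 5.1.** *Let $s$ have $r\ge2$ i.i.d. super-Gaussian coordinates, and let $n=r$. For every $\sigma\in[0,1)$ and $\kappa'>0$, the maximizers of $\log\det(I+\kappa'M(V))$ on $\mathrm O(r)$ are exactly the signed permutation matrices.*

We do not prove global convergence at this width.

**The role of weight decay.** In a wide network, the source basis can be the maximizer only if $\lambda$ is large enough. Take $\sigma=0$ and let $\lambda\downarrow0$, so that $\kappa\to\infty$. The source basis has $\mathcal I_0=r\log\kappa+O(1)$. An equal mixture of two bases with no common line has $\mathcal I_0=2r\log\kappa+O(1)$. Weak weight decay therefore favors an overcomplete code.

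**Scope.** We assume a symmetric whitened signal, large ambient dimension and antipodal initialization. The required width is not quantified. The noise level in Definition 3.2 depends on the tolerance, so we do not claim exact alignment at fixed $\sigma$. Theorem 3.1 and Proposition 2.2 cover general signal laws, but we prove convergence to the maximizer only under (H1)–(H3). Convergence for data without a large symmetry group remains open.

## APPENDIX OVERVIEW

Appendix A discusses related work. Appendix B reduces SGD to (2). Appendix C studies that flow and proves the selection criterion. Appendix D treats independent sources and clusters.

## A ADDITIONAL RELATED WORK

**Autoencoders beyond PCA.** Nonlinear PCA (Oja, 1997) and reconstruction ICA (Le et al., 2011) separate sources through losses that depend on the orientation of the features. Bai et al. (2019) recover orthogonal dictionaries by explicit $\ell_1$ minimization. Nguyen et al. (2019) prove recovery by autoencoders initialized near the true features. Mendes et al. (2026) show that population gradient flow for a one-neuron autoencoder weakly recovers a spike invisible to PCA. In these works, the objective itself favors the desired directions. In our setting, every rotation of the sources is a global minimizer.

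**Noise-induced drift.** Drift along minimizers was studied by Blanc et al. (2020) and Li et al. (2021). Damian et al. (2021) obtain a logarithm of the Hessian for label-noise SGD. Their regularizer reduces to a trace as $\eta\to0$, whereas our log-determinant persists in that limit. Second-order corrections to Gram-matrix dynamics appear in Saad & Solla (1995) and Ben Arous et al. (2022). Pashakhanloo (2025) and Pashakhanloo & Zavatone-Veth (2026) show that discarded input coordinates drive rotational diffusion and scale drift in linear autoencoders.

**Wide networks.** Passing to measures and exploiting the growth of well-placed neurons are ideas of Chizat & Bach (2018). Their general theorem, like the extensions of Petit et al. (2026), assumes that the flow converges. Proposition 4.4 uses symmetry in place of this assumption.

## B REDUCTION OF SGD

Choose coordinates in which $Q$ consists of the first $r$ basis vectors. Write $W_\parallel$ for the first $r$ rows of $W$ and $W_\perp$ for the rest. Constants in $O(\cdot)$ and $\lesssim$ do not depend on $d$ or $\eta$. Note that $\gamma\asymp\eta d\to0$ and $\eta/\gamma\asymp1/d\to0$. We write $\Delta$ for a one-step increment and $\mathbb E_k$ for expectation given $W_k$.

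Because of the Gaussian noise, $z$ has a positive Schwartz density $p_z$. The same holds for the projection of $x$ onto any subspace that contains the signal space. Estimates of $L$ at one or two points involve only such a subspace, of dimension at most $r+4n$. They are therefore dimension-free.

In a fixed dimension, suppose $x$ has a density with a rapidly decreasing envelope. Polar coordinates then give
$$\mathbb E\big[\|x\|^q;\ |w\cdot x|\le t\|x\|\big]\lesssim t/\|w\|\qquad(q\ge0). \tag{4}$$
The signs of $w\cdot x$ and $w'\cdot x$ can differ only on this event with $t=\|w-w'\|$.

### B.1 The loss and the gradient noise

By symmetry of $x$,
$$L=\text{const}+\tfrac12\sum_jw_j^\top(\lambda I-\mathbb E xx^\top)w_j+L_4,\qquad L_4=\tfrac12\sum_{j,l}(w_j\cdot w_l)\,\mathbb E[\phi_j\phi_l],$$
where $\phi_j=\phi(w_j\cdot x)$. The gradient of the last term is
$$\nabla_{w_j}L_4=\sum_l\Big(w_l\,\mathbb E[\phi_j\phi_l]+(w_j\cdot w_l)\,\mathbb E[x\mathbf 1_{\{w_j\cdot x>0\}}\phi_l]\Big).$$
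The factor $w_j\cdot w_l$ cancels the denominator in (4), so
$$\|\nabla L_4(W)-\nabla L_4(W')\|\lesssim(\|W\|+\|W'\|)^2\|W-W'\|. \tag{5}$$
Also, $L_4$ is even in $W_\parallel$ and in $W_\perp$ separately. Hence
$$\|\nabla_\parallel L_4\|\lesssim\|W\|^2\|W_\parallel\|,\qquad\|\nabla_\perp L_4\|\lesssim\|W\|^2\|W_\perp\|. \tag{6}$$

Near the minimizers, use the coordinates
$$W=[Y+P,\,-Y+P],\qquad Y=\begin{bmatrix}A\\K\end{bmatrix},\qquad P=\begin{bmatrix}B\\C\end{bmatrix},\qquad A,B\in\mathbb R^{r\times n}.$$
In these coordinates SGD has step size $\eta/2$. Put
$$S=AA^\top-\rho^2I,\qquad V=(AA^\top)^{-1/2}A,$$
$$a^2=\|S\|^2+\|B\|^2,\qquad \varrho^2=a^2+\|K\|^2+\|C\|^2 .$$
Fix a compact set $\mathcal K\subset\mathrm{St}^\circ$. The next two lemmas hold for $V\in\mathcal K$ and $\varrho\le\varrho_0$, with $\varrho_0$ small. In this region $\|W-W(V)\|\lesssim\varrho$.

**Lemma B.1 (Local expansion).** *We have $L=\mathrm{const}+\frac12\|S\|^2+q_B+q_K+q_C+\mathcal R$, where*
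$$q_K=\beta\|K\|^2+\tfrac{1+\sigma^2}2\operatorname{Tr}(A^\top AK^\top K),\qquad q_C=\beta\|C\|^2+\tfrac12\operatorname{Tr}(J(A)C^\top C).$$
*The term $q_B$ is a quadratic form in $B$, smooth in $A$, with $q_B\gtrsim\|B\|^2$. The remainder satisfies $\|\nabla_A\mathcal R\|\lesssim\varrho^3$ and $\|\nabla\mathcal R\|\lesssim\varrho^2$.*

(Proof). *1. Regularity.* For linearly independent $w,w'$, a linear change of variables moves the dependence of $\mathbb E[\phi(w\cdot x)\phi(w'\cdot x)]$ on $(w,w')$ into the Schwartz density. This kernel is therefore smooth there, and so are $M$ and $\Theta$. The diagonal terms of $L_4$ are polynomials.

The remaining terms come from the antipodal pairs. If $y,p$ are corresponding columns of $Y,P$, the pair contributes
$$\tfrac12(\|p\|^2-\|y\|^2)\mathcal D(y,p),\qquad\mathcal D(y,p)=\mathbb E\big((p\cdot x)^2-(y\cdot x)^2\big)_+ .$$
By (4), $\mathcal D=O(\|p\|^3)$ and $\nabla_p\mathcal D=O(\|p\|^2)$.

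For a matrix $\Omega$, differentiate $\mathcal D(e^{t\Omega}y,e^{t\Omega}p)$ at $t=0$, again moving the derivative onto the density. Then (4) gives
$$\langle\nabla_y\mathcal D,\Omega y\rangle+\langle\nabla_p\mathcal D,\Omega p\rangle=O(\|\Omega\|\|p\|^3).$$
Since $\Omega$ is arbitrary, $\nabla_y\mathcal D=O(\|p\|^3)$. Thus the antipodal terms obey the bounds claimed for $\mathcal R$. So does the remainder of the second-order Taylor expansion of the smooth terms in $(B,K,C)$.

*2. The quadratic terms.* The loss is even in $P$ and jointly even in $(K,C)$. Linear and mixed terms therefore vanish. In (1) we have $Z=YY^\top+PP^\top$. The linearization of $e$ in $P$, in $L^2$, is
$$\sum_i\Big(y_i\operatorname{sgn}(y_i\cdot x)(p_i\cdot x)+p_i|y_i\cdot x|\Big).$$
Substitution into (1) gives $\frac12\|S\|^2$, $q_K$ and $q_C$. When $S=0$, it also gives
$$q_B=\tfrac12\mathbb E\Big\|\sum_i\Big(a_i\operatorname{sgn}(a_i\cdot z)(b_i\cdot z)+b_i|a_i\cdot z|\Big)\Big\|^2,$$
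where $a_i,b_i$ are the columns of $A,B$.

Suppose this vanishes. The hyperplanes $a_i^\perp$ are distinct, so the jump across each must vanish. This forces $b_i=t_ia_i$. The sum then equals $2\sum_it_ia_i|a_i\cdot z|$, and its kinks force $t_i=0$. Compactness and continuity give $q_B\gtrsim\|B\|^2$ for small $S$. □

**Lemma B.2 (Gradient noise).** *In every conditional $L^q$ with $q<\infty$,*
$$\|\Delta A\|+\|\Delta B\|\lesssim\eta,\qquad\|K^\top\Delta K\|+\|C^\top\Delta C\|\lesssim\eta\varrho,\qquad\|\Delta K\|^2+\|\Delta C\|^2\lesssim\eta\gamma .$$
*Moreover, up to errors $O(\eta\gamma\varrho+\eta^2)$,*
$$\mathbb E_k[\Delta C^\top\Delta C]=2\beta\eta\gamma\,M(V),\qquad\mathbb E_k[\Delta K^\top\Delta K]=2\beta\eta\gamma\,V^\top V .$$

(Proof). The sample gradient is
$$\nabla_{w_j}\ell=-\chi_jx+\phi_jf+\lambda w_j,\qquad\chi_j=\phi_j+\mathbf 1_{\{w_j\cdot x>0\}}\,w_j\cdot(x-f). \tag{7}$$
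Write $x=x'+x''$, where $x'$ is the projection onto the span of the signal space and the weights. All terms of (7) except $-\chi_jx''$ lie in that span and depend only on $x'$. The moments of $x'$ are bounded uniformly in $d$. The vector $x''$ is Gaussian and independent of $x'$, with $\mathbb E\|x''\|^2=\sigma^2d+O(1)$. This proves the moment bounds.

At $W(V)$ we have $w_j\cdot(x-f)=\lambda\,w_j\cdot x$. Nearby, therefore,
$$\chi_j=(1+\lambda)\phi_j+O(\varrho\|x'\|).$$
The coefficients of $x''$ in the $i$th columns of $\Delta C$ and $\Delta K$ are thus
$$\tfrac\eta2(1+\lambda)\rho\,|v_i\cdot z|\qquad\text{and}\qquad\tfrac\eta2(1+\lambda)\rho\,(v_i\cdot z),$$
up to $O(\eta\varrho\|x'\|)$. Finally, $\frac14\eta^2(1+\lambda)^2\rho^2\sigma^2d=2\beta\eta\gamma$. □

### B.2 Phase 1: proof of Lemma 4.1

Constants in this proof may depend on $G$.

**1. Linear growth.** Put $\alpha_k=d^{-1}(1+\eta\rho^2)^k$ and $\widehat W_k=W_{\parallel,k}/\alpha_k$. Fix a small $\delta_0$, and let $\delta\le\delta_0$. Let $k_1$ be the first index with $\alpha_k\ge\delta$. Let $\tau$ be the first index with $\|\widehat W_k-[G,-G]\|>1$ or $\|W_{\perp,k}\|>\delta_0$.

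For bounded $W$, (7) gives $\mathbb E\|\nabla_\parallel\ell\|^2\lesssim\|W\|^2$ and $\mathbb E\|\nabla_\perp\ell\|^2\lesssim d\|W\|^2$. By (6), before $\tau\wedge k_1$,
$$\mathbb E_k\Delta\|W_\perp\|^2\le-\beta\eta\|W_\perp\|^2+O(\eta\gamma\alpha_k^2).$$
Since $\mathbb E\|W_{\perp,0}\|^2\lesssim1/d$, it follows for $k\le k_1$ that
$$\mathbb E[\|W_{\perp,k}\|^2;\,k<\tau]\lesssim d^{-1}e^{-\beta\eta k}+\gamma\alpha_k^2,\qquad\mathbb E\|W_{\perp,k_1\wedge\tau}\|^2\lesssim d^{-1}+\gamma .$$

By (6), the drift of $\widehat W_k$ has norm $O(\eta\|W_k\|^2)$. The expected sum of these norms up to $\tau\wedge k_1$ is $O(\delta^2)+o(1)$. The martingale part has total variance
$$\lesssim\eta^2\sum_{k<k_1}\big(1+de^{-\beta\eta k}\big)\lesssim\eta\log d+\eta d\to0 .$$
Apply Markov's and Doob's inequalities. With probability $1-O(\delta)-o(1)$, we obtain $\tau>k_1$ and
$$\|W_{k_1}-\delta Q[G,-G]\|\le\delta^2 .$$

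**2. Saturation.** By symmetry, population gradient flow from $\delta Q[G,-G]$ has the form $\overline W(t)=Q[A(t),-A(t)]$, where
$$\dot A=(\rho^2I-AA^\top)A .$$
The singular vectors stay fixed, and each singular value solves $\dot y=y(\rho^2-y^2)$. Thus $\|\overline W(t)\|\lesssim\delta e^{\rho^2t}$. Put $t_\delta=\rho^{-2}\log(1/\delta)+b$. We can choose $b$ so that $\|\overline W(t_\delta)-W(V_0)\|\le\varepsilon/3$ for all small $\delta$.

Let $u(t)$ be the distance from $\overline W(t)$ to a flow that starts within $\delta^2$ of it. As long as $u\le\delta e^{\rho^2t}$, (5) gives
$$\dot u\le\big(\rho^2+O(\delta^2e^{2\rho^2t})\big)u.$$
Hence $u(t)\le c_b\delta^2e^{\rho^2t}$ for $t\le t_\delta$. For small $\delta$, the restriction on $u$ is never violated, and $u(t_\delta)\le\varepsilon/3$.

Now fix $\delta$ small enough. Over $\lfloor t_\delta/\eta\rfloor$ steps, the SGD noise, stopped on leaving a fixed ball, has total variance $O(\eta d)\to0$. By (5) and Grönwall's inequality, SGD tracks the flow started at $W_{k_1}$ in probability. Take $k_*=k_1+\lfloor t_\delta/\eta\rfloor$. This has the stated form because $\log d=o(1/\eta)$. □

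### B.3 Phase 2: proof of Lemma 4.2

Let $\mathcal K\subset\mathrm{St}^\circ$ be a compact neighborhood of $V([0,T])$. Let $\tau$ be the first index at which $V_k\notin\mathcal K$, or $\varrho_k>\varrho_0$, or $k=\lfloor4T/(\eta\gamma)\rfloor$. Extend the functions of $A$ used below from a neighborhood of this region to smooth, compactly supported functions. Taylor's formula then applies at every step.

For a process $\Xi_k$, write
$$\mathcal S[\Xi]=\eta\,\mathbb E\sum_{k<\tau}\Xi_k .$$
In particular, $\mathcal S[1]\lesssim1/\gamma$. In this proof, $o(1)$ denotes a quantity that vanishes when we first let $d\to\infty$ and $\gamma\to0$, and then let $\varepsilon\to0$.

**1. Confinement.** Lemmas B.1 and B.2 give a constant $c>0$ with
$$\mathbb E_k\Delta\varrho^2\le-c\eta\varrho^2+O(\eta\gamma),\qquad\mathbb E_k(\Delta\varrho^2)^2\lesssim\eta^2(\varrho^2+\gamma^2),$$
$$\mathbb E_k\Delta a^2\le-c\eta a^2+O(\eta a\varrho^2+\eta^2).$$
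Young's inequality yields
$$\mathbb E_k\Delta\varrho^4\le-c\eta\varrho^4+O(\eta\gamma^2),\qquad\mathbb E_k\Delta a^2\le-\tfrac c2\eta a^2+O(\eta\varrho^4+\eta^2).$$
Summing up to $\tau$ gives
$$\mathcal S[\varrho^2]\lesssim1,\qquad\mathbb E\varrho_\tau^4+\mathcal S[\varrho^4]\lesssim\varepsilon^4+\gamma,\qquad\mathcal S[a^2]=o(1). \tag{8}$$
By Cauchy–Schwarz, $\mathcal S[\varrho^3+\gamma\varrho+\eta]=o(1)$ as well.

**2. Concentration of the Gram matrices.** Let $Z_C=C^\top C-\gamma\Pi(V)$. Lemma B.1 gives $\mathbb E_k\Delta C=-\eta\beta\,CH+O(\eta\varrho^2)$. Taylor's formula gives $\mathbb E_k\Delta\Pi=O(\eta\varrho+\eta^2)$. Using Lemma B.2 and $H\Pi+\Pi H=2M$, we obtain
$$\mathbb E_k\Delta Z_C=-\eta\beta(HZ_C+Z_CH)+\eta\,O(\varrho^3+\gamma\varrho+\eta),$$
$$\mathbb E_k\|\Delta Z_C\|^2\lesssim\eta^2(\varrho^2+\gamma^2).$$
Both $M$ and $N$ are Gram matrices, so $H\succeq I$.

Put $\upsilon=\gamma/\sqrt d$. The function $Z\mapsto(\|Z\|^2+\upsilon^2)^{1/2}$ has gradient bounded by $1$ and Hessian bounded by $1/\upsilon$. Its expected increment along $Z_C$ is therefore at most
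$$-2\eta\beta(\|Z_C\|-\upsilon)+\eta\,O(\varrho^3+\gamma\varrho+\eta)+O\big(\eta^2(\varrho^2+\gamma^2)/\upsilon\big).$$
Both $\upsilon/\gamma$ and $\eta/\upsilon$ are $O(d^{-1/2})$. Summing and using (8) gives $\mathcal S[\|Z_C\|]=o(1)$.

The same argument applies to $K$, with $H$ replaced by $I+\kappa(1+\sigma^2)V^\top V$ and $M$ replaced by $V^\top V$. Since $V^\top V$ is a projection, it gives
$$\mathcal S[\|Z_K\|]=o(1),\qquad Z_K=K^\top K-\frac{\gamma\,V^\top V}{1+\kappa(1+\sigma^2)} .$$

**3. Tangential motion.** The derivative of $A\mapsto V$ equals $\rho^{-1}\mathsf P_V+O(a)$. It annihilates $\nabla_A\frac12\|S\|^2=2SA$ exactly, because this direction preserves the singular vectors of $A$. The other terms in Lemma B.1 satisfy
$$\nabla_Aq_B=O(a^2),\qquad\nabla_Aq_K=c'\gamma V+O(\|Z_K\|+\varrho^3),$$
$$\nabla_Aq_C=\tfrac12\rho\gamma F(V)+O(\|Z_C\|+\varrho^3),$$
for a constant $c'$. Since $\mathsf P_VV=0$,
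$$\mathbb E_k\Delta V=-\tfrac{\eta\gamma}4\,\mathsf P_VF(V)+\eta\,O\big(a^2+\varrho^3+\|Z_C\|+\|Z_K\|+\eta\big).$$
The accumulated error is $o(1)$ in $L^1$. The martingale part of $V$ has total variance $O(\eta/\gamma)\to0$. The vector field is Lipschitz on $\mathcal K$, so Grönwall's inequality gives
$$\max_{k\le\tau}\|V_k-V(k\eta\gamma/4)\|\xrightarrow{\ \mathbb P\ }0 .$$
By (8), $\mathbb P(\varrho_\tau>\varrho_0)=o(1)$. Thus neither exit occurs, with probability $1-o(1)$. Choosing $\varrho_0$ small in terms of $\varepsilon'$ proves the lemma. □

## C THE LIMITING FLOW

### C.1 Proof of Lemma 4.3

**1. Comparison with the gradient field.** We have $|M_{ij}|,|N_{ij}|\le\|v_i\|\|v_j\|$ and $\sum_i\|v_i\|^2=r$. Suppose $HZ+ZH=Y$. Then $\|Z\|\le\|Y\|/2$ and $Z(I+H)=Y-\kappa JZ$. The rows therefore satisfy
$$\|Z_{i\cdot}\|\lesssim\|Y_{i\cdot}\|+\|v_i\|\|Y\| .$$
In particular, $\|\Pi_{i\cdot}\|\lesssim\|v_i\|$.

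Put $\Pi^0=M(I+\kappa M)^{-1}$. The difference $\Pi-\Pi^0$ solves the same equation with $Y=-\kappa\sigma^2(N\Pi^0+\Pi^0N)$. Its $i$th row is thus $O(\sigma^2\|v_i\|)$.

Conditionally on $s$, a unit projection of $z$ has density at most $(2\pi\sigma^2)^{-1/2}$ and is independent of the orthogonal components. Hence
$$\|\nabla_1\Theta(v,w)\|\le\frac2{\|v\|}\int_{v^\perp}\|z\|\,p_z(z)\,dz\lesssim\frac1{\sigma\|v\|}.$$
It follows that $\sigma^2\|\nabla_1N(v,w)\|\lesssim\sigma\|w\|$. Also $\|\nabla_1M(v,w)\|\le\|w\|$.

Finally, $R_{\mu_V}\psi_{v_i}=\sum_j\Pi^0_{ij}\psi_{v_j}$, so
$$\nabla U^\sigma_{\mu_V}(v_i)=2\sum_j\Pi^0_{ij}\nabla_1M(v_i,v_j).$$
Cauchy–Schwarz in $j$ proves the stated bound. All constants depend only on $r$ and an upper bound for $\kappa$.

**2. No collisions.** Fix any admissible $\sigma$. The field (2) is smooth on $\mathrm{St}^\circ$, and Step 1 gives $\|\dot v_i\|\lesssim\|v_i\|$. If a solution leaves $\mathrm{St}^\circ$ at a finite time $t_*$, then $V(t_*)$ exists and has nonzero columns. So $v_i(t_*)=c\,v_l(t_*)=:\bar v$ for some $i\ne l$ and $c\ne0$.

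Let $M(v,\cdot)$ and $J(v,\cdot)$ be the row vectors of kernel values at the columns of $V(t)$. Define
$$\pi(v)=\big(2M(v,\cdot)-\kappa J(v,\cdot)\Pi\big)(I+H)^{-1},\qquad b_t(v)=\Lambda v-2\sum_j\pi_j(v)\nabla_1J(v,v_j).$$
Then $\pi_j(v_i)=\Pi_{ij}$, and $b_t(cv)=c\,b_t(v)$ for real $c\ne0$. Thus $v_i$ and $cv_l$ both solve $\dot v=b_t(v)$. We claim that
$$\langle b_t(v)-b_t(v'),v-v'\rangle\ge-O(\|v-v'\|^2) \tag{9}$$
for $v,v'$ near $\bar v$ and $t$ near $t_*$.

The functions $\pi$, $\Theta(\cdot,v_j)$ and $\nabla_1M(\cdot,v_j)$ are locally Lipschitz, by (4). Kernels are smooth at nonparallel arguments. So only the terms
$$-2\sigma^2\pi_j(v)(v\cdot v_j)\nabla_1\Theta(v,v_j)\qquad\text{with }v_j(t_*)\parallel\bar v$$
need attention. Changing the sign of $v_j$ if necessary, assume $\bar v\cdot v_j>0$. At time $t_*$,
$$\Pi_{jj}=2\int_0^\infty(e^{-tH}Me^{-tH})_{jj}\,dt>0,$$
because $M\succeq0$ and $M_{jj}>0$. Therefore $\pi_j(v)(v\cdot v_j)$ is positive and Lipschitz near $(\bar v,t_*)$.

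Choose orthonormal coordinates with $v_j\propto e_1$ and $v\propto(1,y)$. Then
$$1-\Theta(v,v_j)=2\int_{\mathbb R^{r-1}}\Big|\int_0^{-y\cdot z'}p_z(z_1,z')\,dz_1\Big|\,dz'.$$
The Hessian of the inner integral in $y$ is bounded by $\|z'\|^2\sup_{z_1}|\partial_1p_z|$, which is integrable in $z'$. The absolute value of a function with bounded Hessian is semiconvex, with the same bound. Hence $\Theta(\cdot,v_j)$ is semiconcave near $\bar v$, uniformly in $t$. On the ray through $v_j$ it is maximal, so our conventional gradient $0$ is a supergradient. Thus
$$\langle\nabla_1\Theta(v,v_j)-\nabla_1\Theta(v',v_j),v-v'\rangle\le O(\|v-v'\|^2).$$
Since $\nabla_1\Theta$ is bounded and its coefficient is positive and Lipschitz, (9) follows.

By (9), $\|v_i-cv_l\|$ decays at most exponentially. It is positive before $t_*$, so it cannot vanish at $t_*$. □

### C.2 Proof of Proposition 4.4

Realize $z$ for all $\sigma$ on the probability space of $(s,Q^\top\xi)$. Then $\|z-s\|_{L^2}\lesssim\sigma$. Uniformly on $\mathcal P$ and on the sphere,
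$$|\mathcal I_\sigma-\mathcal I_0|+|U^\sigma_\mu-U^0_\mu|\lesssim\sigma .$$
These functions are continuous in their arguments. Constants below do not depend on the width or on small $\sigma$.

**1. The maximizer.** For $\mu\in\mathcal P_{\mathcal G}$, put
$$\overline U_\mu=\frac1r\int U^0_\mu\,d\mu,\qquad\operatorname{gap}(\mu)=\overline U_\mu-U^0_\mu(u_*).$$
The only measure in $\mathcal P_{\mathcal G}$ supported on $\mathcal O$ is $\mu_{\mathcal O}$. By (H2), the gap is positive at every other invariant $\mu$. By (3), moving from such a $\mu$ toward $\mu_{\mathcal O}$ increases $\mathcal I_0$. So $\mu_{\mathcal O}$ is the unique maximizer on the compact set $\mathcal P_{\mathcal G}$. Concavity and averaging over $\mathcal G$ show that it is also a maximizer on $\mathcal P$.

Given $\varepsilon$, choose $\varepsilon_1>0$ such that every invariant $\mu$ with $\mathcal I_0(\mu)\ge\mathcal I_0(\mu_{\mathcal O})-2\varepsilon_1$ is within $\varepsilon/3$ of $\mu_{\mathcal O}$. On the compact set
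$$\mathcal C=\{\mu\in\mathcal P_{\mathcal G}:\mathcal I_0(\mu)\le\mathcal I_0(\mu_{\mathcal O})-\varepsilon_1\},$$
the gap is at least some $c_1>0$. Choose $\theta\in(0,\theta_0]$ so that every $U^0_\mu$ varies by at most $c_1/2$ on the cap of angular radius $\theta$ about $u_*$.

For $u$ on the boundary of this cap, let $e(u)$ be the unit tangent pointing toward $u_*$. We claim that there is $c_2>0$ such that, for small $\sigma$,
$$\langle\nabla U^\sigma_\mu(u),e(u)\rangle\le-c_2\qquad\text{for all }\mu\in\mathcal C\text{ and all such }u. \tag{10}$$
Otherwise, there is a sequence $(\sigma_j,\mu_j,u_j)\to(0,\mu,u)$ along which the left side has nonnegative lower limit. Passing to the limit in (H1) gives $U^0_\mu(u+te(u))\ge U^0_\mu(u)-ct^2$ for $t>0$. This contradicts (H3).

**2. A symmetric comparison flow.** Take independent standard Gaussian vectors $y_1,\dots,y_n\in\mathbb R^r$. Let $\widetilde V(0)$ have columns $\mathsf gy_i$, multiplied by a common scalar, where $\mathsf g$ ranges over representatives of $\mathcal G/\{\pm I\}$. By irreducibility, the scalar can be chosen so that $\widetilde V\widetilde V^\top=I$. The columns are almost surely pairwise nonparallel.

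Let $\widetilde V(t)$ solve (2), and write $\tilde\mu_t=\mu_{\widetilde V(t)}$. Equivariance and uniqueness imply $\tilde\mu_t\in\mathcal P_{\mathcal G}$. An invariant symmetric matrix is scalar, and $U^\sigma_\mu$ is homogeneous of degree two. Lemma 4.3 therefore gives, for each column $v$ of $\widetilde V$,
$$\dot v=-\nabla U^\sigma_{\tilde\mu_t}(v)+2\overline U_{\tilde\mu_t}v+O(\sigma\|v\|),$$
$$\frac d{dt}\log\|v\|^2=4\Big(\overline U_{\tilde\mu_t}-U^0_{\tilde\mu_t}\big(v/\|v\|\big)\Big)+O(\sigma).$$

As $n\to\infty$, $\tilde\mu_0$ converges almost surely to the uniform measure of mass $r$. Fix a realization for which this holds and for which the convergence used in Step 3 holds. For large $n$, the cap has initial mass at least a constant $m_0>0$. Choose $T$ with $m_0e^{c_1T}>r$.

Suppose $\tilde\mu_t\in\mathcal C$ throughout $[0,T]$. For small $\sigma$, (10) prevents columns from leaving the cap. Their squared norms grow at rate at least $c_1$. At time $T$ their total mass exceeds $r$, which is impossible.

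Thus $\tilde\mu_t\notin\mathcal C$ at some time $t\le T$. By Theorem 3.1,
$$\frac d{dt}\mathcal I_\sigma(\tilde\mu_t)\ge-\tfrac14\kappa^2\|\mathcal E\|^2\ge-O(\sigma^2).$$
For $\sigma$ small in terms of $T'$, it follows that $d_{\rm BL}(\tilde\mu_t,\mu_{\mathcal O})\le\varepsilon/3$ on $[T,T']$.

**3. Comparison with the actual flow.** Let $v(t)$ be a uniformly chosen column of $V(t)$, multiplied by the square root of the number of columns. Define $\tilde v(t)$ in the same way from $\widetilde V(t)$. Write $\mathsf E$ for the average over these choices.

By the law of large numbers, both initial laws converge to $\mathcal N(0,I_r)$ in the quadratic Wasserstein distance. Couple the column indices optimally at time zero, and put $D(t)^2=\mathsf E\|v-\tilde v\|^2$. Then $D(0)\to0$ in probability as $n\to\infty$.

Write $\mu=\mu_{V(t)}$ and $\tilde\mu=\tilde\mu_t$. Since $\Gamma_\mu=\mathsf E[\psi_v\otimes\psi_v]$, we have $\|R_\mu-R_{\tilde\mu}\|_{\rm op}\lesssim D$. Consequently,
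$$\|\nabla U^\sigma_\mu(v)-\nabla U^\sigma_{\tilde\mu}(v)\|\lesssim D\|v\|.$$
Apply (H1) twice, exchanging the two points. This gives
$$-\mathsf E\langle\nabla U^\sigma_{\tilde\mu}(v)-\nabla U^\sigma_{\tilde\mu}(\tilde v),v-\tilde v\rangle\lesssim D^2+\sigma .$$
The matrix $\Lambda$ is bounded and symmetric, and $\mathsf Evv^\top=\mathsf E\tilde v\tilde v^\top=I$. Hence
$$\mathsf E\langle\Lambda v,v-\tilde v\rangle=\tfrac12\mathsf E\langle\Lambda(v-\tilde v),v-\tilde v\rangle=O(D^2).$$
The same holds for the multiplier of $\widetilde V$. Lemma 4.3 now gives $\frac d{dt}D^2\lesssim D^2+\sigma$.

Finally, $d_{\rm BL}(\mu,\tilde\mu)\lesssim D$. For small $\sigma$ and large $n$, this is at most $\varepsilon/3$ on $[0,T']$, with probability at least $1-\varepsilon/2$. The map $W\mapsto\nu_W$ is locally Lipschitz uniformly in $d$, and $\nu_{W(V)}=Q_\#\mu_V$. Theorem 3.1 transfers the conclusion to SGD. □

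## D APPLICATION TO INDEPENDENT SOURCES AND CLUSTERS

Write $g_v=R_\mu\psi_v$. Since $R_\mu\succeq0$,
$$U^\sigma_\mu(v')-U^\sigma_\mu(v)\ge2\,\mathbb E[g_v(\psi_{v'}-\psi_v)]. \tag{11}$$
For $\sigma>0$ and $v\neq0$, the right side equals
$$\langle\nabla U^\sigma_\mu(v),v'-v\rangle+4\,\mathbb E\big[g_v\,|v'\cdot z|;\ (v\cdot z)(v'\cdot z)<0\big]. \tag{12}$$

### D.1 Proof of Theorem 3.3

Let $\mathcal G$ be the group of signed permutations, and let $u_*=e_1$. In the next two lemmas $\sigma=0$, and constants depend only on the source law, not on $r$. The first is a quantitative version of a known moment comparison for Gaussian scale mixtures (see Eskenazis et al., 2018).

**Lemma D.1.** *There is $c_*>0$ such that, for every $r$ and every unit $u\in\mathbb R^r$,*
$$\mathbb E|u\cdot s|-\mathbb E|s_1|\ge c_*(1-\|u\|_\infty^2).$$

(Proof). Put $A=\sum_iu_i^2\zeta_i^2$ and $B=\sum_iu_i^2\zeta_i$. The left side equals $\sqrt{2/\pi}\,\mathbb E(\sqrt A-B)$. Moreover,
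$$\sqrt A-B\ge\frac{A-B^2}{2\sqrt A}=\frac1{4\sqrt A}\sum_{i\ne j}u_i^2u_j^2(\zeta_i-\zeta_j)^2 .$$
Jensen's inequality and $\mathbb E\zeta_1^2=1$ give $\mathbb E[A^{-1/2}\mid\zeta_i,\zeta_j]\ge(1+\zeta_i^2+\zeta_j^2)^{-1/2}$. Also $\sum_{i\ne j}u_i^2u_j^2\ge1-\|u\|_\infty^2$. The claim follows because $\zeta_1$ is nonconstant. □

**Lemma D.2 (The implicit sparsity penalty).** *There are $r_0$ and $\kappa_0>0$ such that, for $r\ge r_0$, $\kappa\le\kappa_0$, every $\mu\in\mathcal P_{\mathcal G}$ and every unit $u$,*
$$U^0_\mu(u)-U^0_\mu(e_1)\ge c_*(1-\|u\|_\infty^2).$$

(Proof). We show that $g=R_\mu\psi_{e_1}$ is nearly constant, and then use (11).

*1. The mean of $g$ dominates its Lipschitz constant.* For $a\in L^2(\mu)$, let
$$(\Phi a)(s)=\int a(u)|u\cdot s|\,d\mu(u).$$
By Cauchy–Schwarz and $\int uu^\top d\mu=I$, this function is $\|a\|$-Lipschitz. We have $\Gamma_\mu=\Phi\Phi^*$, and so
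$$g=\Phi a\qquad\text{for}\qquad a=(I+\kappa\Phi^*\Phi)^{-1}\Phi^*\psi_{e_1}.$$

Put $m(u)=\mathbb E|u\cdot s|$ and $m_1=\mathbb E|s_1|$. Let $\Phi_0=\Phi-\langle m,\cdot\rangle$ be the centered operator. The Poincaré inequality tensorizes, so $\|\Phi_0\|_{\rm op}^2\le c_P$. Also $\Phi^*\Phi=m\otimes m+\Phi_0^*\Phi_0$.

Assume $\kappa c_P\le1$, and define
$$D=(I+\kappa\Phi_0^*\Phi_0)^{-1},\qquad b=D\Phi_0^*\psi_{e_1},\qquad\omega=\langle m,Dm\rangle,\qquad\bar g=\mathbb Eg=\langle m,a\rangle .$$
Then $\frac12I\preceq D\preceq I$. Using $m\ge m_1$ from Lemma D.1, we get
$$\omega\ge\tfrac12m_1^2r,\qquad\|Dm\|\le\sqrt\omega,\qquad\|b\|\le\sqrt{c_P},\qquad|\langle m,b\rangle|\le\sqrt{2c_P\omega}.$$

The equation defining $a$ becomes $a=(m_1-\kappa\bar g)Dm+b$. Its inner product with $m$ gives $(m_1-\kappa\bar g)\omega=\bar g-\langle m,b\rangle$. For large $r$, therefore,
$$\bar g=\frac{m_1\omega+\langle m,b\rangle}{1+\kappa\omega}\ge\frac{m_1}{2(\kappa+\omega^{-1})},\qquad\|a\|\le\frac{\bar g}{\sqrt\omega}+3\sqrt{c_P}.$$
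Thus $\bar g\to\infty$ and $\|a\|/\bar g\to0$ as $r\to\infty$ and $\kappa\to0$, uniformly in $\mu$.

*2. The fluctuations of $g$ contribute little.* By symmetry, assume $u_1=\|u\|_\infty$. Put $\vartheta=1-u_1^2$. We claim that
$$\big|\operatorname{Cov}(|u\cdot s|-|s_1|,\,g)\big|\lesssim\|a\|\,\vartheta. \tag{13}$$
We know that $\operatorname{Var}g\le c_P\|a\|^2$. For $\vartheta\ge\frac12$, Cauchy–Schwarz proves (13).

For $\vartheta<\frac12$, let $Y=\sum_{j\ge2}u_js_j$. Invariance of $\mu$ makes $g$ even in $s_1$. Averaging over the sign of $s_1$ replaces $|u\cdot s|-|s_1|$ by
$$-(1-u_1)|s_1|+(|Y|-u_1|s_1|)_+ .$$
The first term contributes $O(\|a\|\vartheta)$.

For the second term, let $\check g=\mathbb E[g\mid s_2,\dots,s_r]-\bar g$. Then
$$\|\check g\|_{L^2}\lesssim\|a\|,\qquad|g-\bar g|\le|\check g|+\|a\|(1+|s_1|).$$
The second term vanishes unless $|s_1|\le\sqrt2|Y|$. Integrating over $s_1$, whose density is bounded, bounds its contribution by a constant times
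$$\mathbb E\big[Y^2\big(|\check g|+\|a\|(1+|Y|)\big)\big].$$
Since $\mathbb EY^4\lesssim\vartheta^2$, this is $O(\|a\|\vartheta)$. This proves (13).

*3. Conclusion.* By (11), Lemma D.1 and (13),
$$U^0_\mu(u)-U^0_\mu(e_1)\ge2\big(c_*\bar g-O(\|a\|)\big)\vartheta .$$
Step 1 makes this at least $c_*\vartheta$ for large $r$ and small $\kappa$. □

(Proof of Theorem 3.3). Choose $\lambda_0<1$ with $(1-\lambda_0)/(2\lambda_0)\le\kappa_0$. Fix $r\ge r_0$ and $\lambda\ge\lambda_0$. Constants may now depend on $r$ and $\lambda$. Lemma D.2 gives (H2).

For (H1), note that $g_v$ is an integral of features $\psi_u$ against coefficients of norm $O(\|v\|)$. Thus $|g_v|\lesssim\|v\|\|z\|$. On the event in (12), both $|v\cdot z|$ and $|v'\cdot z|$ are at most $\|v-v'\|\|z\|$. The densities of $z$ have a common exponential envelope for small $\sigma$, so (4) holds uniformly. The last term of (12) is therefore $O(\|v-v'\|^2)$.

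For (H3), take $\sigma=0$ and let $p_s$ be the density of $s$. Then
$$U^0_\mu(v)=\big\langle M(v,\cdot),(I+\kappa\Phi^*\Phi)^{-1}M(v,\cdot)\big\rangle_{L^2(\mu)},$$
$$\nabla_1^2M(v,u)=\frac2{\|v\|}\int_{v^\perp}yy^\top|u\cdot y|\,p_s(y)\,dy .$$
The second expression is jointly continuous for $v\ne0$. Hence the Hessians of the functions $U^0_\mu$ are equicontinuous near the sphere.

Consider a unit-speed great circle leaving $e_1$. By Lemma D.2, $U^0_\mu$ has initial derivative zero along it, and initial second derivative at least $2c_*$. The second derivative stays positive on an interval that does not depend on $\mu$ or on the circle. This gives (H3), and Proposition 4.4 applies. □

### D.2 Proof of Theorem 3.4

We first reduce (H1) to a sign condition. Write $g_v^0$ for $g_v$ at $\sigma=0$.

**Lemma D.3.** *Let $s$ have finite support. Suppose that $g^0_v(y)\ge0$ whenever $\mu\in\mathcal P_{\mathcal G}$, $y$ is a support point and $v\cdot y=0$. Then (H1) holds.*

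(Proof). The map $v\mapsto g^0_v(y)$ is Lipschitz uniformly in $\mu$. Projecting $v$ onto $y^\perp$ gives $g^0_v(y)\ge-c|v\cdot y|$. Both $g_v-g^0_v$ and $v\cdot(z-s)$ are $O(\sigma\|v\|)$ in $L^2$. On the event in (12),
$$|v\cdot z|\,|v'\cdot z|\le((v-v')\cdot z)^2 .$$
The last term of (12) is thus at least $-O(\|v-v'\|^2+\sigma\|v\|\|v'\|)$. □

In the rest of the proof $\sigma=0$. Put $\varphi(y)=y/(1+\kappa y)$, which is strictly increasing on $[0,\infty)$.

**Part (a).** Let $\mathcal G$ be the group of signed permutations, and let $u_*=e_1$. The even functions of $s$ have the orthonormal basis $\sqrt r\,\mathbf 1_{\{s=\pm\sqrt re_i\}}$. In this basis, $\psi_u$ has coordinates $|u_i|$. For invariant $\mu$,
$$\Gamma_\mu=(1-b)I+b\mathbf 1\mathbf 1^\top,\qquad b=\int|u_1u_2|\,d\mu .$$
Here $b>0$ unless $\mu=\mu_{\mathcal O}$. Consequently $R_\mu=\varphi(\Gamma_\mu)=\alpha I+\alpha'\mathbf 1\mathbf 1^\top$, where $\alpha,\alpha'\ge0$, and $\alpha'>0$ unless $\mu=\mu_{\mathcal O}$.

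It follows that $g^0_v\ge0$, which gives (H1). On the sphere,
$$U^0_\mu(u)=\alpha+\alpha'\|u\|_1^2 .$$
This gives (H2), and it gives (H3) for any $\theta_0<\pi/4$.

**Part (b).** Let $\mathcal G$ be the symmetry group of the $2m$-gon. Let $\mathcal O$ be the set of unit vectors perpendicular to a mean, which is a single orbit. It divides the circle into sectors of half-angle $\delta=\pi/(2m)$. For a unit vector $u$ at angle $t$ from the midpoint of its sector, put
$$\omega(u)=\cos2t-\cos2\delta .$$
This is nonnegative and vanishes exactly on $\mathcal O$.

The functions $\chi_l=e^{2\mathrm il\arg s}$, for $0\le l<m$, form an orthonormal basis of the even functions of $s$. Rotation by $\pi/m$ acts on them with distinct eigenvalues. They therefore diagonalize $\Gamma_\mu$ for every invariant $\mu$.

Measured from the sector midpoint, the means with positive inner product against the interior of the sector have angles $\theta_j=(2j-m+1)\delta$, for $0\le j<m$. Put
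$$D_q=\sum_je^{\mathrm iq\theta_j}=\frac{\sin(q\pi/2)}{\sin(q\delta)} .$$
Then
$$|\langle\psi_u,\chi_l\rangle|^2=\frac2{m^2}\Big|\sum_j\cos(\theta_j-t)e^{2\mathrm il\theta_j}\Big|^2=\frac{D_{2l+1}^2+D_{2l-1}^2+2D_{2l+1}D_{2l-1}\cos2t}{2m^2}.$$
This has the form $a_l+b_l\,\omega(u)$, where
$$b_l=-\frac1{m^2\sin((2l+1)\delta)\sin((2l-1)\delta)} .$$
Thus $b_0>0$, and $b_l<0$ for $l\ge1$. Parseval's identity and $\|\psi_u\|=1$ give $\sum_lb_l=0$. Since $\psi_u\ge0$, evaluation on $\mathcal O$ gives $a_0\ge a_l$.

The eigenvalues of $\Gamma_\mu$ are $y_l=2a_l+b_l\int\omega\,d\mu$. Hence $y_0\ge y_l$ for $l\ge1$, with strict inequality if $\mu\ne\mu_{\mathcal O}$. It follows that
$$U^0_\mu(u)=\text{const}+\omega(u)\sum_{l\ge1}|b_l|\big(\varphi(y_0)-\varphi(y_l)\big).$$
The coefficient of $\omega$ is nonnegative, and it is positive if $\mu\ne\mu_{\mathcal O}$. This proves (H2), and (H3) for any $\theta_0<\delta$.

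Finally, let $v\in\mathcal O$, and let $e$ be a unit tangent at $v$. For every invariant $\mu$, the point $v$ minimizes $U^0_\mu$ on the circle. So the one-sided derivatives in the directions $e$ and $-e$ have a nonnegative sum. That sum equals
$$4\,\mathbb E\big[g^0_v\,|e\cdot s|;\ v\cdot s=0\big].$$
Exactly one antipodal pair of means is perpendicular to $v$, and $g^0_v$ is even. The hypothesis of Lemma D.3 follows by homogeneity. Proposition 4.4 now proves both parts. □

### D.3 Proof of Proposition 5.1

For $V\in\mathrm O(r)$, the matrix $M(V)$ has unit diagonal. Let $\bar c(V)\ge0$ be its average off-diagonal entry. Average $M(V)$ over simultaneous permutations of rows and columns. Concavity gives
$$\log\det(I+\kappa'M(V))\le(r-1)\log\big(1+\kappa'(1-\bar c)\big)+\log\big(1+\kappa'(1+(r-1)\bar c)\big).$$
Equality holds at signed permutations. The right side is strictly decreasing in $\bar c\in[0,1]$. It remains to show that only signed permutations minimize $\bar c$.

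The coordinates of $z$ are Gaussian scale mixtures, with i.i.d. nonconstant scales $\tilde\zeta_l=((1-\sigma^2)\zeta_l^2+\sigma^2)^{1/2}$. Given these scales, $v_i\cdot z$ is Gaussian with standard deviation
$$t_i=\Big(\sum_lV_{li}^2\tilde\zeta_l^2\Big)^{1/2}.$$
The absolute values of two centered jointly Gaussian variables have nonnegative covariance, because $|\cdot|$ has only even Hermite coefficients. Therefore
$$r(r-1)\,\bar c(V)\ge\frac2\pi\,\mathbb E\Big[\Big(\sum_it_i\Big)^2-\sum_l\tilde\zeta_l^2\Big],$$
with equality at signed permutations. Concavity of the square root gives $\sum_it_i\ge\sum_l\tilde\zeta_l$. If some column of $V$ has two nonzero entries, this inequality is strict with positive probability. □
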